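# A Gauge Symmetry Limits Equivariant Hierarchical Normalizing Flows with One Disentangler per Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical normalizing flows generate a two-dimensional lattice field scale by scale, using invertible maps on $2\times2$ cells. We show that making these maps equivariant under the symmetries of the square has a cost that no network size removes. With one disentangler per level, the divergence $\mathrm{KL}(p\|q)$ between target and model is at least a constant times the number of sites, even if the block maps are merely measurable. This holds for the continuous relaxation of the Ising model at every temperature and for the $\phi^4$ theory, on all dyadic tori of side at least 8. On large tori it holds for every stable, summable, lattice-symmetric, nontrivial bilinear interaction. For the free field with coupling $J\to0$ we determine the least divergence per site, $(13/28+o(1))J^4$. The restriction to one disentangler is sharp in the alternating layout. With three, smooth equivariant maps bring the total divergence below 11 nats for every continuous even density with sub-Gaussian decay, whatever the lattice size.

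## 1 Introduction

A generative model organized like a real-space renormalization group alternates two operations. A disentangler removes dependence across cell boundaries, and a decimator passes one value per cell to the next scale (Vidal, 2007; Li & Wang, 2018; Hu et al., 2022). Anonymous (2027) builds the lattice symmetry into every block of such a hierarchy and gives conditions under which an exactly fitting hierarchy of least kinetic energy is unique. The models of that work extrapolate well to larger lattices, and those trained on the critical Ising model at side 128 have a divergence of 0.00789 nats per site. It is left open whether larger networks could drive this error to zero.

Counting dimensions does not answer the question. An ill-conditioned map can store a whole cell in the digits of one coarse value, so the bottleneck between scales does not limit approximation. We find that the symmetry does. An equivariant decimator cannot tell the next level how its cell was oriented. The model is therefore invariant under rotating or reflecting each hidden cell *separately*, a local symmetry that the target does not have. We prove that one disentangler cannot compensate for it and that three can, up to a bounded total error. Appendix A discusses earlier work.

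### 1.1 Contributions

**An error floor without regularity assumptions.** For the relaxed Ising model, the $\phi^4$ theory and the other pair models of Section 2, equivariant hierarchies with one disentangler per level have a divergence per site bounded away from zero on all large tori. For the two named models, side 8 suffices.

**The size of the floor.** For the free field we give an explicit lower bound at every positive mass and the exact leading term at weak coupling. To that order, linear block maps are optimal among all measurable ones.

**The threshold in depth.** For continuous even targets with sub-Gaussian decay, three equivariant disentanglers per level bring the least divergence down to at most $5\log8$ for the whole lattice.

## 2 Setting

**Hierarchies.** We use the layout of Anonymous (2027). The field $x\in\mathbb R^N$ lives on a torus of side $L=2^n\ge8$, with $N=L^2$. The *aligned cells* are the translates of $\{0,1\}^2$ by $2\mathbb Z^2$, and the *offset cells* are those of $\{-1,0\}^2$. A layer applies one *block map* to every cell of one partition. A block map may be any bijection of $\mathbb R^4$ that, together with its inverse, is measurable and preserves null sets.

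A level applies an odd number of *disentangler* layers, alternately on offset and aligned cells and starting with offset cells, and then a *decimator* layer on aligned cells. An orthogonal Haar matrix $H$ splits each aligned cell into a *coarse value*, half the sum of its entries, and three *latent values*. The coarse values form the input of the next level. The last level is one cell and has only a decimator. The model $q$ is the law of $x$ when all latent values and the last coarse value are independent standard normals.

The symmetry group $D_4$ of the square permutes the positions of a cell. A block map is *equivariant* if it commutes with this action, and a hierarchy is equivariant if all its block maps are. The Ising and $\phi^4$ hierarchies of Anonymous (2027) are equivariant and odd, with one disentangler per level. Their sitewise preprocessing can be absorbed into the first disentangler.

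**Targets.** A *pair model* is a family of densities
$$p_L(x)\propto\exp\Big(-\tfrac12\sum_{i,j}Q_L(i-j)\,x_ix_j-\sum_iV(x_i)\Big).$$
The kernel $Q:\mathbb Z^2\to\mathbb R$ is absolutely summable, $D_4$-invariant and nonzero at some $i\ne0$, and $Q_L$ is its periodization. The potential $V$ is continuous and *stable*: $V(t)\ge at^2/2-b$ for some $a,b$ with $a+\min\widehat Q>0$. With $A$ the adjacency matrix, the three *standard models* are:

- the relaxed Ising model (Zhang et al., 2012), with $Q=[\beta(A+\alpha I)]^{-1}$, $V=-\log\cosh$, $\beta>0$ and $\alpha>4$;
- the $\phi^4$ theory, with $Q=(4+m^2)I-A$, $V(t)=\lambda t^4/4$, $m^2\in\mathbb R$ and $\lambda>0$;
- the free field, with $Q=I-JA$, $V=0$ and $0<J<1/4$.

## 3 Gauge symmetry and the error floor

**Gauge symmetry.** Let $h$ be the field that enters the first decimator, and suppose that this decimator is equivariant. Applying an element of $D_4$ to a single aligned cell of $h$ leaves every coarse value unchanged and transforms that cell's latent values orthogonally. Under $q$ the latent values are standard normal and independent of the coarse field. The law of $h$ under $q$ is therefore invariant under the group
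$$\Gamma=D_4^{\,N/4},$$
with one factor per aligned cell. To fit $p$, the disentanglers must give the data this invariance.

**Theorem 1 (Error floor).** *For every pair model there are $c>0$ and $L_0$ such that*
$$\mathrm{KL}(p_L\|q)\ge cN$$
*for all $L\ge L_0$ and every hierarchy whose first level has one disentangler and an equivariant decimator. For the standard models one can take $L_0=8$.*

The disentangler need not be equivariant, and the later levels are arbitrary. For the Ising and $\phi^4$ targets, the exactly fitting class in Theorem 3 and Corollary 4 of Anonymous (2027) is thus empty, and no sequence of equivariant hierarchies with one disentangler approaches an exact fit. By Jensen's inequality, the effective sample fraction $1/\mathbb E_q[(p_L/q)^2]$ of importance sampling is at most $e^{-cN}$.

**The size of the floor.** For the free field, let $\varepsilon_L(J)$ be the infimum of $\mathrm{KL}(p_L\|q)/N$ over equivariant hierarchies with one disentangler per level.

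**Theorem 2 (Free field).** *(a) For all $L\ge8$ and $0<J<1/4$, $\ \varepsilon_L(J)\ge J^4/31000$.*

*(b) As $J\to0$, uniformly in $L\ge8$,*
$$\varepsilon_L(J)=\Big(\frac{13}{28}+o(1)\Big)J^4,$$
*and linear block maps attain this asymptotic value.*

The constant comes from a least-squares problem. Two adjacent aligned cells contain 16 pairs of sites with one site in each cell, and $\Gamma$ forces all 16 to have the same covariance. At order $J^2$ the disentangler can adjust two of them. The other fourteen take the value $J^2$ twice, $J^2/2$ four times and $0$ eight times, and the model must replace these values by their mean.

**Removing the floor.** Call a block map a *symmetric flow* if it is the time-one map of a smooth, compactly supported, time-dependent vector field that is odd and equivariant.

**Theorem 3 (Three disentanglers).** *Let $p$ be a continuous density on $\mathbb R^N$ with $p(-x)=p(x)$ and $p(x)\le Ce^{-c|x|^2}$ for some $C,c>0$. For every $\epsilon>0$ there are hierarchies with:*

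*(a) three disentanglers per level, symmetric flows as block maps, and $\mathrm{KL}(p\|q)\le5\log8+\epsilon$;*

*(b) identity disentanglers, symmetric flows as decimators, and $\mathrm{KL}(p\|q)\le(N-1)\log2+\epsilon$;*

*(c) identity disentanglers, smooth odd decimators that need not be equivariant, and $\mathrm{KL}(p\|q)\le\epsilon$.*

For each standard model, the least divergence of an equivariant hierarchy is therefore $\Theta(N)$ with one disentangler per level and at most $5\log8<11$ with three. Part (c) shows that equivariance cannot be dropped from Theorem 1. All proofs are in Appendix B.

## 4 Discussion

Equivariance of each block is stronger than invariance of the model under the lattice symmetries, and with one disentangler the difference costs a fixed amount per site. Widening the networks or changing the later levels cannot remove this cost. Deepening the levels or giving up blockwise equivariance can.

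**Limitations.** The constant in Theorem 1 is not explicit, and we do not show how much of the measured 0.00789 nats per site it explains. A floor on the divergence does not rule out accurate long-distance observables. The maps of Theorem 3 are very ill-conditioned and depend on $L$, and we give no bound on the size of networks that realize them. We do not claim that $5\log8$ is optimal. All results concern scalar fields, so they do not cover the XY hierarchy of Anonymous (2027).

## A Related Work

**Symmetry imposed block by block.** An equivariant flow with an invariant prior has an invariant density (Köhler et al., 2020). The gauge symmetry of Section 3 is this fact applied to one cell at a time. The closest precedents for its cost are quantum. Singh & Vidal (2013) note that symmetric tensors give a network a local symmetry in its bulk and can require a larger bond dimension. Marvian (2022) shows that local gates with a continuous symmetry do not generate all symmetric unitaries. For neural networks, Chen et al. (2025) prove a loss of expressive power that a larger model repairs, and Ashworth et al. (2025) find that symmetry constraints can hinder small networks that learn renormalization maps. Our lower bounds concern a finite spatial group and hold at unlimited width.

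**Limits of flows and hierarchies.** Draxler et al. (2024) show that volume-preserving flows are not universal in KL divergence. Abbott et al. (2023) describe the exponential loss of sample quality with volume at fixed capacity. Chen (2026) bounds conditional mutual information for locally reversible coarse graining with finite local state spaces. Our maps have unrestricted Jacobians, and our sites can carry unlimited information.

**Universality through ill-conditioning.** Storing data in low-order digits is an old device, which Koehler et al. (2021) use for coupling flows. Theorem 3(c) is a direct application of that idea. Theorem 3(a) additionally has to erase the orientation of every cell by reversible, equivariant steps.

## B Proofs for Section 3

### B.1 Notation and a preliminary lemma

In Appendices B.1 to B.3 the first level has one disentangler and an equivariant decimator. The group $\Gamma$ acts on $h$ and, through the disentangler, on $x$. A *swap* is an element of $\Gamma$ that exchanges two diagonally opposite entries of one aligned cell. On $x$ it is an involution of the eight values in the two offset cells that contain those sites.

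Let $B=\{-1,0\}^2$. Its *diagonal neighbors* are the four offset cells $B+(\pm2,\pm2)$, and its *corner swaps* are the four swaps that involve a site of $B$. The corner swaps commute. Together they replace the four entries of $h_B$ by one entry from each diagonal neighbor. All other notation is local to its subsection.

**Lemma B.1 (Localization).** *(a) If $\bar p$ is the average of $p$ over a subgroup of $\Gamma$, then $\mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|\bar p)$.*

*(b) Let $p$ be translation invariant, and let $W$ be a square of $R\times R$ sites made of aligned cells, with $R\le L$ a power of two. Let $\pi_W$ be the law of $h_W$ under $p$, and $\bar\pi_W$ its average over $\Gamma$. Then $\mathrm{KL}(\pi_W\|\bar\pi_W)\le R^2\,\mathrm{KL}(p\|q)/N$.*

*Proof.* (a) Condition on the orbit. Both $q$ and $\bar p$ are uniform on each orbit, and $p$ and $\bar p$ give the orbit the same law. The chain rule gives the inequality.

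(b) Almost surely the entries of every aligned cell of $h$ are distinct. The cell is then described by its orbit $o$ and an orientation $g\in D_4$. With $\mathrm{Ent}$ the Shannon entropy, part (a) gives
$$\mathrm{KL}(p\|q)\ge\tfrac N4\log8-\mathrm{Ent}(g\mid o)\ge\sum_{W'}\Big(\tfrac{R^2}4\log8-\mathrm{Ent}(g_{W'}\mid o_{W'})\Big).$$
The sum runs over the $N/R^2$ translates of $W$ that tile the torus, and each term equals $\mathrm{KL}(\pi_W\|\bar\pi_W)$. □

### B.2 The error floor

We show that if the divergence per site tends to zero, a swap must converge to an affine map that preserves the energy, and that no such map exists.

Suppose Theorem 1 fails. There are then hierarchies on tori of sides $L_k$ with $\mathrm{KL}/N\to0$, where either $L_k\to\infty$, or the model is standard and $L_k=L\ge8$ is constant. In the second case, read $\mathbb Z^2$ and $Q$ below as the torus and $Q_L$.

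Let $B'=\{1,2\}^2$ and $S=B\cup B'$. Write $e,e'$ for the sites $(0,0),(1,1)$ and for their unit vectors. Let $\tau_k:\mathbb R^S\to\mathbb R^S$ be the swap of these two sites in the $k$-th hierarchy. Define
$$\mathcal N=\{v\in\mathbb R^S:Qv=0\text{ off }S\},\qquad E(u)=\tfrac12u\cdot Q_{SS}u+\sum_{i\in S}V(u_i),$$
and let $\mu_\theta$ be the probability measure on $\mathbb R^S$ proportional to $e^{-E(u)+\theta\cdot u}\,du$.

**Lemma B.2 (Changes invisible from outside).** *Either $\mathcal N=\{0\}$, or $\mathcal N=\mathbb Rv$ with $v=D(e-e')$ and $Qv=P(e-e')$, where $D=I+D_1A$, $P=P_0I+P_1A$, $|D_1|<1/4$ and $(D_1,P_1)\ne(0,0)$.*

*Proof.* On $\mathbb Z^2$, identify finitely supported vectors with Laurent polynomials. If $\mathcal N\ne\{0\}$, then $\widehat Q$ is a nonconstant rational function. Write it as $P/D$ in lowest terms. By unique factorization, each $v\in\mathcal N$ satisfies $(v,Qv)=(Df,Pf)$ for a Laurent polynomial $f$.

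Let $\Pi$ be the convex hull of the supports of $P$ and $D$, which is the Newton polygon of $P+tD$ for generic $t$. Newton polygons add under multiplication, so
$$\Pi+\operatorname{supp}f\subset\operatorname{conv}S\subset\{|i_1-i_2|\le1\}.\tag{B.1}$$
Since $Q$ is invariant, each element of $D_4$ multiplies $P$ and $D$ by a common scalar and a common monomial. Hence $\Pi$ is $D_4$-symmetric about a site or about the center of a unit square, and about that point $P$ and $D$ transform by the same character. By (B.1) and symmetry, $\Pi$ lies within $\ell^1$-distance 1 of its center.

If the center is that of a unit square, both supports lie in one orbit of four sites. The same is true if the center is a site and the character is nontrivial. In these cases $P$ and $D$ are proportional, which is excluded. After a shift, therefore, $P=P_0+P_1A$ and $D=D_0+D_1A$.

A zero of $D$ on the unit torus would be a zero of $P=\widehat QD$ and would again make the two proportional. So $|D_0|>4|D_1|$, and we scale $D_0$ to 1. Now $\Pi$ is the full $\ell^1$ unit ball, so (B.1) confines $f$ to the sites $e,e'$. The vanishing of $Df$ and $Pf$ at $(1,0)$ gives $f\in\mathbb R(e-e')$.

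For a standard model on a torus with $L\ge8$, either $Q$ or $Q^{-1}$ is a combination of $I$ and $A$. It suffices to show that $f$ and $Af$ are both supported in $S$ exactly when $f\in\mathbb R(e-e')$. Every site of $S$ other than $e,e'$ has a neighbor outside $S$ that is adjacent to no other site of $S$, so $f$ vanishes at those six sites. The sites $(1,0)$ and $(0,1)$ impose the one remaining condition, $f_e+f_{e'}=0$. □

**Lemma B.3 (Asymptotic invariance).** *For every $\theta\in\mathcal N^\perp$, $\ \|(\tau_k)_\#\mu_\theta-\mu_\theta\|_{\rm TV}\to0$.*

*Proof.* We first bound moments. By stability the energy of $p_L$ is at least $c|x|^2-bN$ with $c>0$. Integration over $[0,1]^N$ shows that the partition function is at least $e^{-CN}$. Hence $\mathbb Ee^{c|x|^2/2}\le e^{C'N}$, and Jensen's inequality and translation invariance give $\sup_L\mathbb Ex_i^2<\infty$.

Given the field off $S$, the law of $x_S$ is $\mu^L_\Theta$, where $\Theta=-(Q_L)_{S,S^c}\,x_{S^c}$ and $\mu^L$ is defined like $\mu$ with $Q_L$ in place of $Q$. For finite $W\supset S$, let $\Theta_W$ be the contribution to $\Theta$ of the sites in $W$. Summability gives $\limsup_k\mathbb E|\Theta-\Theta_W|\to0$ as $W$ grows.

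Fix $\rho>0$. We claim that $\Pr(|\Theta-\theta|<\rho)\ge c_\rho>0$ for large $k$. The columns $Q_{S,j}$, $j\notin S$, span $\mathcal N^\perp$, so $\theta=-Q_{S,S^c}\,\xi$ for a finitely supported $\xi$. Take $W_0\supset S\cup\operatorname{supp}\xi$ large. With probability at least $1/2$, both $|\Theta-\Theta_{W_0}|<\rho/2$ and $(Q_L)_{W_0,W_0^c}\,x_{W_0^c}$ is bounded by a constant independent of $k$. This event depends only on the field off $W_0$. On it, the conditional density of $x_{W_0}$ is bounded below on compact sets, uniformly in $k$. So, with conditional probability bounded below, $x_{W_0\setminus S}$ is close enough to $\xi$ that $|\Theta_{W_0}-\theta|<\rho/2$. This proves the claim.

Now let $0<\eta<1/2$, choose $W$ with $\Pr(|\Theta-\Theta_W|>\rho)<\eta c_\rho$ for large $k$, and put $\mathcal A=\{|\Theta_W-\theta|<2\rho\}$. Then $\Pr(\mathcal A)\ge c_\rho/2$, and given $\mathcal A$ we have $|\Theta-\theta|<3\rho$ with probability at least $1-2\eta$. By dominated convergence, the law of $x_S$ given $\mathcal A$ is therefore arbitrarily close to $\mu_\theta$ in total variation when $\rho,\eta$ are small and $k$ is large.

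By Lemma B.1(b) and Pinsker's inequality, $\tau_k$ changes the law of $x_W$ by $o(1)$ in total variation. It leaves $\mathcal A$ unchanged, so it also changes the law of $x_S$ given $\mathcal A$ by $o(1)$. □

*Proof of Theorem 1.* We write $o(1)$ for functions that tend to zero in standard Gaussian measure, or equivalently in any fixed probability measure with a positive density. By Lemma B.3 with $\theta=0$, such a function remains $o(1)$ after composition with $\tau_k$, also when it has further arguments.

*Step 1: the swap moves along $\mathcal N$.* Let $\theta\in\mathcal N^\perp$ and $f=d\mu_\theta/d\mu_0\propto e^{\theta\cdot u}$. Let $\rho_k$ be the density of $(\tau_k)_\#\mu_0$ with respect to $\mu_0$. Since $\tau_k$ is an involution, $(\tau_k)_\#\mu_\theta$ has density $(f\circ\tau_k)\rho_k$. Lemma B.3 gives $\rho_k\to1$ and $(f\circ\tau_k)\rho_k\to f$ in measure. Hence $\theta\cdot(\tau_ku-u)=o(1)$.

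Take $v$ and $D_1$ from Lemma B.2. If $\mathcal N=\{0\}$, put $D_1=0$ and $v=e-e'$. On each offset cell use the coordinates $y=(I+D_1A_B)^{-1}x_B$, where $A_B$ is the adjacency matrix of a cell. In these coordinates $v$ is $(e,-e')$, so for some scalar function $\eta_k(y,y')$,
$$\tau_k(y,y')=(y+\eta_ke,\ y'-\eta_ke')+o(1).\tag{B.2}$$
The same proof applies to swaps along the other diagonal.

*Step 2: the swap is affine in the limit.* Give $B$ and its four diagonal neighbors independent standard normal coordinates. Apply the corner swaps of $B$ in turn, starting with $\tau_k$. By (B.2) the last three change the coordinate at $e$ by $o(1)$, so its final value is $y_e+\eta_k(y,y')+o(1)$.

All four entries of $h_B$ have been replaced, so this final value does not depend on $y$. By Fubini's theorem we may fix the other three neighbors at suitable values, and we obtain the first of the relations
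$$y_e+\eta_k=f_k(y')+o(1),\qquad y'_{e'}-\eta_k=f'_k(y)+o(1).$$
The second follows in the same way from the corner swaps of $B'$. Adding the two and fixing $y$ gives $f_k(y')=y'_{e'}+t_k+o(1)$ for constants $t_k$. Thus $\eta_k=y'_{e'}-y_e+t_k+o(1)$.

The measures $(\tau_k)_\#\mu_0$ are tight, so $t_k$ is bounded. Along a subsequence, $\tau_k$ converges in measure to an affine involution
$$\tau(u)=u+\eta(u)v,\qquad\eta(u)=y'_{e'}-y_e+t.$$

*Step 3: no such map exists.* If $\mathcal N=\{0\}$, Step 1 makes $\tau$ the identity, which it is not. Otherwise, note that $\tau$ preserves both $\mu_0$ and Lebesgue measure. By continuity, $G(u,\eta(u))=0$ for all $u$, where
$$G(u,s)=E(u+sv)-E(u)=s\,u\cdot Qv+\tfrac12s^2\,v\cdot Qv+\sum_i\big[V(u_i+sv_i)-V(u_i)\big].$$

If $D_1=0$, then $P_1\ne0$ and $\eta(u)=u_{e'}-u_e+t$. The coordinate $u_{(-1,0)}$ enters $G(u,\eta(u))$ only through the term $P_1\eta(u)u_{(-1,0)}$, so $G(u,\eta(u))$ cannot vanish identically.

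If $D_1\ne0$, consider the coordinate $u_{(-1,-1)}$. It does not enter $G(u,s)$, because $v$ and $Qv$ vanish at that site. It enters $\eta(u)$ with the nonzero coefficient $-2D_1^2/(1-4D_1^2)$. Varying it shows that $G(u,s)=0$ for all $u$ and $s$. Then $E$ is constant along $v$, which contradicts stability. □

### B.3 The free field

Write $p=p_L$ and $\delta^2=256\,\mathrm{KL}(p\|q)/N$. Let $F$ be the union of $B$ and its diagonal neighbors, let $w$ be the field off $F$, and let $g$ be the product of the corner swaps of $B$. Let $p_w$ be the law of $x_F$ given $w$. Denote by $v(w),u(w)\in L^2(\mathbb R^4)$ the square roots of the densities of $h_B$ under $p_w$ and under $g_\#p_w$. Both are positive almost everywhere.

**Lemma B.4 (Approximate product structure).** *We have*
$$\mathbb E\|v(w)-u(w)\|^2\le\mathbb E\big\|\sqrt{p_w}-\sqrt{g_\#p_w}\big\|^2\le\delta^2.$$
*The function $u(w)$ is a product over the four corners of $B$. Each factor depends on $w$ only through the sites adjacent to the diagonal neighbor at that corner.*

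*Proof.* The $N/64$ translates of $F$ by $8\mathbb Z^2$ are disjoint and nonadjacent, so they are independent given the remaining sites. Averaging $p$ over the group generated by the corresponding translates of $g$ averages each conditional factor separately. With $\bar p_w=(p_w+g_\#p_w)/2$, Lemma B.1(a) gives
$$\mathrm{KL}(p\|q)\ge\frac N{64}\,\mathbb E\,\mathrm{KL}(p_w\|\bar p_w)\ge\frac N{64}\,\mathbb E\|\sqrt{p_w}-\sqrt{\bar p_w}\|^2\ge\frac N{256}\,\mathbb E\|\sqrt{p_w}-\sqrt{g_\#p_w}\|^2.$$
The last step uses the triangle inequality and the invariance of $\bar p_w$. Hellinger distance decreases under taking marginals. Finally, the five cells of $F$ are pairwise nonadjacent, so they are independent given $w$, and $g$ takes one entry from each diagonal neighbor. □

Call $(0,0)$ and $(-1,0)$ corners 1 and 2 of $B$, and let $j_1=(1,0)$ and $j_2=(-2,0)$. Draw $x\sim p$ and put $w^0=w$. For $r=1,2$, obtain $w^r$ by resampling $x_{j_r}$ given all other sites, independently for the two values of $r$. Each $w^r$ has the law of $w$. The increments $s_1,s_2$ are independent $\mathcal N(0,2)$ variables, because $s_r$ is fresh noise minus $(Qx)_{j_r}$ and $\operatorname{Cov}(Qx)=Q$. Put $v_r=v(w^r)$ and $u_r=u(w^r)$. By Lemma B.4, $u_r$ differs from $u_0$ only in the factor at corner $r$.

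Given $w$, the cell $x_B$ has law $\mathcal N(\Sigma\theta,\Sigma)$. Here $\Sigma=(I-JA_B)^{-1}$, and $\theta_r$ is $J$ times the sum of the two outside neighbors of corner $r$. Passing to $w^r$ adds $Js_r$ to $\theta_r$. Also
$$\Sigma_{11}=\frac{1-2J^2}{1-4J^2}\le\frac76,\qquad\Sigma_{12}=\frac J{1-4J^2}\ge J.$$

*Proof of Theorem 2(a).* Inner products of square-root densities are unchanged by a bijection, so they can be computed from $x_B$. With $\kappa=J^2\Sigma_{11}/8\le7/768$,
$$\langle v_0,v_r\rangle=e^{-\kappa s_r^2},\qquad\langle v_1,v_2\rangle=e^{-\kappa(s_1^2+s_2^2)}\,e^{J^2\Sigma_{12}s_1s_2/4}.$$
Let $\dot v_r=v_r-\langle v_0,v_r\rangle v_0$, and define $\dot u_r$ in the same way from $u_0,u_r$. Averaging over the sign of $s_1$ and using $\sinh t\ge t$ for $t\ge0$ gives
$$\mathbb E|\langle\dot v_1,\dot v_2\rangle|\ge\frac{J^3}4\big(\mathbb E|s_1|e^{-\kappa s_1^2}\big)^2=\frac{J^3}{\pi(1+4\kappa)^2}>0.29\,J^3.$$

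The product structure gives $\langle\dot u_1,\dot u_2\rangle=0$. The projections onto $u_0$ and $v_0$ differ in norm by at most $\|u_0-v_0\|$, so $\|\dot v_r-\dot u_r\|\le\|v_r-u_r\|+\|v_0-u_0\|$, and this has mean square at most $4\delta^2$. Moreover $\mathbb E\|\dot v_r\|^2\le4\kappa\le7J^2/12$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\langle\dot v_1,\dot v_2\rangle|\le4\sqrt{7/12}\,J\delta+4\delta^2.$$
If $\delta\le J^2/11$, the right side is below $0.287J^3$. Hence $\delta>J^2/11$, and $\mathrm{KL}(p\|q)/N>J^4/30976$. □

For the lower bound in part (b), we may assume that the hierarchy is equivariant with $\mathrm{KL}(p\|q)/N\le J^4$, so that $\delta\le16J^2$. We write $\tilde O(J^a)$ for $O(J^a|\log J|^C)$. All estimates are uniform in $L$ and in the hierarchy.

**Lemma B.5 (Each hidden value nearly determines its own site).** *For small $J$ there is a function $\phi$ with $|\phi|\le|\log J|$ and $\|\phi(h_i)-x_i\|_{L^2(p)}=\tilde O(J)$ at every site $i$.*

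*Proof.* By Markov's inequality we can fix $w^0,w^1$ with $s_1\in[1,2]$, $|\theta|=O(J)$ and $\|v_r-u_r\|=O(J^2)$ for $r=0,1$. Write $x_1,h_1$ for the values at corner 1, and regard $x_1$ as a function of $h_B$. Then $v_1/v_0=\exp(Js_1x_1/2+O(J^2))$, so
$$\|v_1-v_0-\tfrac12Js_1x_1v_0\|=O(J^2).$$
The ratio $u_1/u_0$ depends only on $h_1$. Writing it as $1+\frac12Js_1\phi_0(h_1)$, we get $\|\phi_0u_0-x_1v_0\|=O(J)$.

Let $\phi$ and $\hat x_1$ be $\phi_0$ and $x_1$ clipped at $\pm|\log J|$. Then
$$\|(\phi-\hat x_1)u_0\|\le\|(\phi_0-\hat x_1)u_0\|\le\|\phi_0u_0-x_1v_0\|+\|(x_1-\hat x_1)v_0\|+|\log J|\,\|v_0-u_0\|=O(J).$$
The unconditional law of $x_B$ is within Hellinger distance $O(J)$ of $\mathcal N(\Sigma\theta,\Sigma)$. So replacing $u_0$ by the square root of the unconditional density of $h_B$ costs $\tilde O(J)$. Removing the clipping from $x_1$ costs $o(J)$. Equivariance and weight sharing carry the estimate to all sites. □

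*Proof of Theorem 2(b).* Split $A=A_o+A_a$ into the bonds inside offset cells and those inside aligned cells. Put $C=(I-JA)^{-1}$ and $X=\frac12(A_oA_a+A_aA_o)$. If $T=I-\frac J2A_o+G$, with $G=\tilde O(J^2)$ symmetric and block diagonal on offset cells, then in operator norm
$$TCT=I+JA_a+J^2\big(A_a^2+X+\tfrac14A_o^2\big)+2G+\tilde O(J^3).\tag{B.3}$$

Consider two aligned cells that are adjacent along an edge. Of the 16 pairs with one site in each, two lie in a common offset cell, and $X$ vanishes on them. On the other fourteen, $X$ equals $1$ twice, $\frac12$ four times and $0$ eight times. It vanishes on all pairs not in adjacent aligned cells. Define the symmetric matrix $Y$ to be $X-\frac27$ on these fourteen pairs, for every two adjacent cells, and $0$ elsewhere. Summing over the pairs of two adjacent cells,
$$\sum Y_{ij}=0,\qquad\sum Y_{ij}X_{ij}=\sum Y_{ij}^2=3-\tfrac87=\tfrac{13}7.\tag{B.4}$$

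*Lower bound.* Subtract its mean from the function of Lemma B.5 and put $y_i=\phi(h_i)$. Regression on the offset cell of $i$ gives $y_i=(Tx)_i+r_i$. Here $T=I+\tilde O(J)$ is block diagonal, $r_i$ is orthogonal to all affine functions of $x$, and $\|r_i\|_2=\tilde O(J)$. The block of $T$ commutes with $D_4$, so it is symmetric with constant diagonal.

The canonical correlations between distinct offset cells are $O(J)$. By the Hermite expansion, functions of two such cells that are orthogonal to affine functions have correlation $O(J^2)$. Therefore $\mathbb Ey_iy_j-(TCT)_{ij}$ is $\tilde O(J^4)$ for sites in different offset cells, and $\tilde O(J^2)$ for sites in the same one.

Let $i\ne j$ lie in $B$. The map $g$ exchanges them with sites of two nonadjacent offset cells, whose covariance is $O(J^2)$. By Lemma B.4 it changes $p$ by at most $\delta$ in total variation. So $\mathbb Ey_iy_j=\tilde O(J^2)$, which forces $2T_{ij}+J(A_o)_{ij}=\tilde O(J^2)$. After dividing $\phi$ by the diagonal entry of $T$, we are in the setting of (B.3). On each of the fourteen pairs,
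$$\mathbb Ey_iy_j=J^2X_{ij}+\tilde O(J^3).$$

Fix $R\ge8$ and a square $W$ as in Lemma B.1, and let $n_W$ be the number of adjacent pairs of aligned cells in $W$. Test with
$$f=J^2\sum_{\{i,j\}\subset W}Y_{ij}\,y_iy_j,\qquad\sup|f|=\tilde O(J^2).$$
By (B.4), $\mathbb E_{\pi_W}f=\frac{13}7n_WJ^4+o(J^4)$. Under $\bar\pi_W$ the 16 pairs of two cells have the same second moment, so $\mathbb E_{\bar\pi_W}f=0$. The bound on $\phi$ gives $y_i-x_i\to0$ in $L^4$, and $x_W$ tends to a standard normal vector, so $\mathbb E_{\pi_W}f^2=\frac{13}7n_WJ^4+o(J^4)$. The same holds under $\bar\pi_W$, which by Lemma B.1 is within $O(RJ^2)$ of $\pi_W$ in total variation. The variational formula for relative entropy now gives
$$\mathrm{KL}(\pi_W\|\bar\pi_W)\ge\mathbb E_{\pi_W}f-\mathbb E_{\bar\pi_W}(e^f-1)=\tfrac{13}{14}n_WJ^4+o(J^4).$$
We have $n_W\ge R^2/2-R$. If $L\le R$ we use the whole torus instead, for which $n_W=N/2$. Lemma B.1 yields $\mathrm{KL}(p\|q)/N\ge\frac{13}{28}(1-2/R)J^4-o(J^4)$, and $R$ is arbitrary.

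*Upper bound.* Take the disentangler $T=I-\frac J2A_o+J^2(\frac17A_o-\frac18A_o^2)$ and the decimator $(I-JA_a)^{1/2}$. Let $\bar A_{ij}=1$ when $i,j$ lie in adjacent aligned cells, and $0$ otherwise. Since $X+\frac27A_o=Y+\frac27\bar A$, (B.3) shows that the output of the decimator has covariance
$$I+J^2Y+\tfrac27J^2\bar A+\tilde O(J^3).$$
The Haar split turns $\bar A$ into four times the adjacency matrix of the coarse lattice. On that lattice, the disentangler $I-\frac47J^2A_o$ and the decimator $I-\frac47J^2A_a$ cancel this term. Let all later block maps be the identity. The final covariance $C'$ is orthogonally conjugate to $I+J^2Y+\tilde O(J^3)$, and $\|Y\|_F^2=13N/7$ by (B.4). Hence
$$\mathrm{KL}(p\|q)=\tfrac12(\operatorname{tr}C'-N-\log\det C')=\tfrac{13}{28}NJ^4+N\,\tilde O(J^5).\qquad\square$$

### B.4 Three disentanglers

We define the block maps on most of the space and then extend them to flows. Number the positions of a cell cyclically. Let $G=D_4\times\{\pm1\}$ act on $\mathbb R^4$, and let $\Omega$ be the set of points with trivial stabilizer. The fixed subspaces of nonidentity elements have codimension at least two, except for the hyperplanes $b_1=b_3$ and $b_2=b_4$. So $\Omega$ has four components, which we call *chambers*. They are labeled by the signs of $b_1-b_3$ and $b_2-b_4$, and $G$ permutes them transitively. For part (c) we use $G=\{\pm1\}$, which has one chamber.

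We need two standard results. A smooth isotopy of a compact submanifold extends to a compactly supported isotopy of the ambient manifold (Hirsch, 1976, Chapter 8). On a connected manifold, two smooth positive densities whose difference has compact support and integral zero are related by a compactly supported isotopy (the compactly supported form of Moser, 1965).

**Lemma B.6 (Extension).** *Let $F$ be a $G$-equivariant smooth diffeomorphism between invariant open subsets of the ball of radius $\rho$. Suppose that it sends each point of $\Omega$ in its domain into the same chamber, and that $\det\nabla F\ge j$, with $0<j\le1$. For every $\eta>0$ there is a smooth, time-dependent, $G$-equivariant vector field, supported in the ball of radius $2\rho$, whose time-one map $T$ has $\det\nabla T\ge j/2$ everywhere and equals $F$ on the domain of $F$ outside a set of volume $\eta$.*

*Proof.* By Vitali's theorem, all but volume $\eta$ of the domain is covered by finitely many disjoint closed balls that lie in the domain and in $\Omega$ and are permuted freely by $G$. The manifold $\mathcal M=(\Omega\cap\{|b|<2\rho\})/G$ is connected.

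Choose one ball from each orbit and enlarge it slightly. Deform its inclusion into $F$ as follows. Shrink the ball, move its center to the image of the center within its chamber, adjust the derivative within $GL^+(4)$, and expand. By general position the paths can be chosen so that their projections to $\mathcal M$ do not collide. Extend the resulting isotopy to $\mathcal M$, lift it, and continue it by the identity. Its endpoint $T_0$ is equivariant and equals $F$ near the balls.

The images of the balls occupy at most $1/16$ of the volume of $\{|b|<2\rho\}$. We can therefore choose a smooth invariant function $f\ge j/2$ that has the same integral over $\{|b|<2\rho\}$ as $\det\nabla T_0$ and agrees with it near the balls and outside a compact subset of $\Omega\cap\{|b|<2\rho\}$. The complement of the balls in $\mathcal M$ is connected. Moser's theorem there gives an isotopy whose lifted endpoint $\chi$ satisfies $\det\nabla(T_0\circ\chi)=f$. Take $T=T_0\circ\chi$. □

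*Proof of Theorem 3.* Let $m$ be a large even integer and $\rho=\log m$. Constants may depend on $p$ and $L$, but not on $m$. We begin with part (a).

*Letters.* An *alphabet* is a finite ordered set with an order-reversing involution $a\mapsto-a$ that has no fixed point. Divide $(-\rho,\rho)$ into equal open intervals $I_a$, one per letter, in order. A number in $I_a$ is described by its *letter* $a$ and its relative position $t\in(0,1)$, the *remainder*. The data are read in an alphabet of $m$ letters.

A tuple or field of letters is *generic* if its entries are distinct even up to sign. For a generic 4-tuple $a$, write $[a]$ for its $D_4$-orbit. Since $[a]\ne[-a]$, these orbits can be ordered to form an alphabet. Pairs of letters are ordered lexicographically. All alphabets below have at most $m^C$ letters.

*Disentanglers at a level of side at least 8.* Let the incoming letter field $a$ be generic. The three disentanglers keep all remainders. At a site $i$ in offset cell $B$ and aligned cell $\kappa$, they change the letter by
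$$a_i\ \longmapsto\ b_i=([a_B],a_i)\ \longmapsto\ (M_\kappa,b_i)\ \longmapsto\ M_\kappa,\qquad M_\kappa=[b_\kappa].$$
Each block map is defined on the boxes of the tuples that arise from generic fields. It is $G$-equivariant, and affine and increasing in each coordinate on each box. It preserves the order of any two entries, and so preserves chambers. For the third map this holds because the four letters $M_\kappa$ in an offset cell are distinct.

The first two maps are plainly injective. For the third, $M_\kappa$ lists the labels $[a_{B'}]$ of the four offset cells $B'$ that meet $\kappa$, and distinct offset cells have distinct labels. On a torus of side at least 8, $B$ is the only offset cell that meets all four aligned cells at its corners. So $[a_B]$ is the unique label common to the four lists, and $b_i$ is the entry of $M_\kappa$ that carries this label. The input can thus be recovered from the output.

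*Decimator at such a level.* All four entries of $\kappa$ now have the letter $M_\kappa$. Let $t_1,\dots,t_4$ be their remainders and $\Phi$ the standard normal distribution function, and put $(u,\zeta)=H(\Phi^{-1}(t_r))_r$. The decimator outputs the latent values $\zeta$ and the coarse value with letter $M_\kappa$ and remainder $\Phi(u)$. This map is injective and $G$-equivariant, and it preserves orientation and chambers. It sends independent uniform remainders to a uniform remainder and three independent standard normals. The coarse letter field is again generic.

*The last two levels.* These levels contain five aligned cells in all, and we use identity disentanglers. The mirror lines of $D_4$ cut the latent plane with coordinates $(b_1-b_3,\,b_2-b_4)$ into eight sectors. These define eight wedges in the latent space $\mathbb R^3$, which $D_4$ permutes simply transitively.

From each $G$-orbit of the generic tuples that occur, choose one tuple $a$ and a wedge in its chamber. Map the box of $a$ onto $I_{[a]}\times\text{wedge}$ by a diffeomorphism that preserves orientation as a block map and sends the uniform law to the product of the uniform law and the Gaussian conditioned on the wedge. Quantile maps in cylindrical coordinates provide one. Extend equivariantly. The extension is well defined and injective, because $G$ acts freely both on the tuples and on the pairs of an orbit and a wedge.

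In the top cell we make one change. For a generic field $a$ of the original letters, with box $\mathcal B_a\subset\mathbb R^N$, put
$$\omega(a)=|\mathcal B_a|\Big(\sup_{\mathcal B_a}p+\frac1m\Big),\qquad Z=\sum_a\omega(a).$$
Continuity and dominated convergence give $Z\le1+o(1)$. Let $\pi(M)$ be the sum of $\omega(a)/Z$ over the fields whose top letter is $M$. Then $\pi(-M)=\pi(M)$, and $\pi(M)\ge m^{-C}$ for every $M$ that occurs. Partition $\mathbb R$, in order, into intervals of Gaussian mass $\pi(M)$. For the top coarse value, use the Gaussian conditioned on the interval of $M$ in place of the uniform law on $I_M$.

*Likelihood.* The encoder so defined carries the uniform law on $\mathcal B_a$ to the standard Gaussian conditioned on a set of mass $8^{-5}\pi(M)$, where $M$ is the top letter of $a$. The density that it assigns to $x\in\mathcal B_a$ is therefore
$$\frac{8^{-5}\pi(M)}{|\mathcal B_a|}\ \ge\ \frac{p(x)}{8^5Z}.\tag{B.5}$$

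*Smoothing.* Restrict each decimator to the points whose output has norm below $3\rho$. All Jacobian determinants are at least $m^{-C}$, and we extend every block map by Lemma B.6 with radius $3\rho$. Call $x$ *good* if its letter field is generic and its encoding meets neither a removed point nor an exceptional set of the lemma. For almost every good $x$, $q(x)$ is the left side of (B.5).

Under the uniform law on any $\mathcal B_a$, the remainders entering each layer of the unsmoothed encoder are independent and uniform. The restriction removes probability at most $m^Ce^{-c\rho^2}$, and the exceptional sets remove at most $1/m$ if $\eta$ is small. The nongeneric boxes have total volume $O(\rho^N/m)$. By the bound on $p$, the points that are not good thus have probability $O(\rho^N/m)$.

Everywhere, the smoothed encoder has Jacobian determinant at least $m^{-C}$ in absolute value and output of norm at most $|x|+C\rho$. So $\log(p/q)\le C(\rho^2+|x|^2)$. By the Cauchy–Schwarz inequality,
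$$\mathrm{KL}(p\|q)\le5\log8+o(1)+O\big(\rho^2\sqrt{\rho^N/m}\,\big).$$
Letting $m\to\infty$ proves (a).

For (b), use the construction of the last two levels at every level. There are $(N-1)/3$ aligned cells in all, so $8^5$ is replaced by $2^{N-1}$. For (c), do the same with $G=\{\pm1\}$, with the ordered tuple $a$ in place of $[a]$, and with all of $\mathbb R^3$ in place of a wedge. Then $8^5$ is replaced by $1$. □
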